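# Smoothed analysis of bandits with concave rewards and convex knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the bandit model of Agrawal and Devanur [2014], where each play produces a $d$-dimensional vector and the average of these vectors is judged by an arbitrary concave function and an arbitrary convex set. With $m$ arms and $T$ rounds, the worst-case regret is of order $\sqrt{mT}$. Faster rates have required extra structure, such as a nondegenerate linear program or a smooth, strongly concave objective.

We show that no such structure is needed once the mean outcomes are randomly perturbed at scale $\sigma$. For every Lipschitz concave objective, UCB with one added correction term has expected regret $O(d^5m\log^3(mdT)/\sigma)$. The algorithm does not know $\sigma$, and it keeps the worst-case guarantee. Up to logarithms and a polynomial in $d$, the smoothed regret of the general model is therefore $\min\{\sqrt{mT},\,m/\sigma\}$, the same as for the classic multi-armed bandit. The analysis extends to convex constraints, hard budgets, and episodic reinforcement learning with concave rewards.

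## 1 Introduction

The multi-armed bandit problem (MAB) is much easier on typical instances than in the worst case. Its minimax regret is of order $\sqrt{mT}$. However, a fixed instance admits regret $O(\log T)$ [Lai and Robbins 1985], and an instance drawn from a regular prior admits expected regret $O(\log^2T)$ [Lai 1987]. The square root arises only when arms are nearly tied, and near ties are rare.

Badanidiyuru et al. [2013] added resource budgets to MAB, in the Bandits with Knapsacks (BwK) model. Agrawal and Devanur [2014] went further and allowed any concave objective and any convex constraint on the average outcome (BwCR). They proved that in the worst case this model is essentially no harder than MAB. We ask whether the same holds for typical instances.

There are reasons for doubt. An optimal solution is a mixture of arms, so no gap separates it from its competitors. A concave function can have a dense set of kinks, and random fluctuation across a kink costs $\sqrt T$ even when the distributions are known. It can also be so flat that a small estimation error moves the optimum a long way. Existing logarithmic bounds exclude these difficulties by assumption.

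In this paper, we answer the question affirmatively, in the sense of smoothed analysis [Spielman and Teng 2004]. An adversary chooses the objective, the constraint set and the means, and then only the means are perturbed. We obtain regret polylogarithmic in $T$, polynomial in $d$, and linear in $m$ and in the inverse size of the perturbation. The objective enters only through its Lipschitz constant.

The main step is a deterministic fact about optimistic convex programs (Lemma 1). The loss of an optimistic plan can always be charged to one of two things: the curvature of the optimal value under a common translation of all arms, or a near tie involving a single arm. Integration by parts shows that the first is small on average. An isolation lemma for concave programs shows that the second is rare.

## 2 Preliminaries and main results

### 2.1 Bandits with concave rewards and convex knapsacks (BwCR)

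There are $m$ arms and a known horizon $T\ge2$. Playing arm $i$ produces an independent sample from an unknown distribution on $[0,1]^d$ with mean $V_i$. Let $V$ be the $d\times m$ matrix with these columns, let $v_t$ be the outcome in round $t$, and let $\bar v=\frac1T\sum_tv_t$.

**Assumption 1.** The known objective $f$ is concave, and $|f(x)-f(y)|\le L\|x-y\|_\infty$ for some $L>0$.

A function that is $L$-Lipschitz in $\ell_q$ satisfies this with $L\|\mathbf 1_d\|_q$ in place of $L$. We take $f$ to be defined on all of $\mathbb R^d$, using the extension $\max_{y\in[0,1]^d}\{f(y)-L\|x-y\|_\infty\}$ if necessary.

Without constraints the problem is called BwR, and we define
$$\Psi(V)=\max_{p\in\Delta_m}f(Vp),\qquad \mathrm{reg}(T)=T\big(\Psi(V)-\mathbb Ef(\bar v)\big).$$
By Jensen's inequality, $\Psi(V)$ is at least the value of every dynamic policy, even one that knows the distributions. The expectation is outside $f$, so the algorithm pays for the fluctuations of $\bar v$.

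*Convex constraints.* Given a nonempty closed convex set $S$, call $V$ *feasible* if $Vp\in S$ for some $p\in\Delta_m$. For feasible $V$, let $\mathrm{OPT}=\max\{f(Vp):Vp\in S\}$ and
$$\mathrm{reg}_1(T)=T\big(\mathrm{OPT}-\mathbb Ef(\bar v)\big),\qquad \mathrm{reg}_2(T)=T\,\mathbb E\,\mathrm{dist}(\bar v,S),$$
with distance measured in $\ell_\infty$. We say that $V$ has *margin* $\eta$ if for every $\beta$ with $\|\beta\|_\infty\le\eta$ there is a $p\in\Delta_m$ with $Vp+\beta\in S$. The problem with constraints alone (BwC) is BwR with $f=-\mathrm{dist}(\cdot,S)$.

*Hard budgets.* In BwK, arm $i$ yields a reward in $[0,1]$ with mean $\mu_i$ and a consumption vector in $[0,1]^d$ with mean $C_i$. An additional idle arm yields and consumes nothing. Resource $j$ has a known budget $\alpha_jT$. Play stops when a budget is exceeded, and that round's reward is lost. We measure regret against the usual upper bound $T\cdot\mathrm{LP}$, where $\mathrm{LP}=\max\{\mu\cdot p: Cp\le\alpha,\ p\ge0,\ \sum_ip_i\le1\}$.

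### 2.2 Smoothed instances

**Definition 1.** Let $0<\sigma\le1$. A random matrix $V\in\mathbb R^{d\times m}$ is *$\sigma$-smoothed* if it has a weakly differentiable density $\pi$ with
$$\int\max_{i}\big|\partial_{ji}\pi(V)\big|\,dV\le\frac1\sigma\qquad\text{for every row }j,$$
where $\partial_{ji}=\partial/\partial V_{ji}$.

For example, add independent noise to the entries of any fixed matrix.

- Laplace noise of scale $s$ gives $\sigma=s$.
- Gaussian noise of standard deviation $s$ gives $\sigma=s/\sqrt{2\ln 2m}$.
- Uniform noise on an interval of length $s$ is a limit of laws with $\sigma=s/2m$. Our bounds pass to this limit by Fatou's lemma.

The definition does not require independent entries. The data $f$ and $S$ are fixed before $V$ is drawn. The outcome distributions may be chosen afterwards, subject to having means $V$. A draw outside $[0,1]^{d\times m}$ is not an instance and contributes zero regret. Conditioning on the cube instead divides our bounds by its probability.

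For bounded measurable $g$ and a fixed matrix $Z$, a change of variables gives
$$\mathbb Eg(V+Z)-\mathbb Eg(V)=-\int_0^1\!\!\int g(V+wZ)\sum_{j,i}Z_{ji}\,\partial_{ji}\pi(V)\,dV\,dw, \tag{1}$$
and therefore
$$\big|\mathbb Eg(V+Z)-\mathbb Eg(V)\big|\le\frac{\sup|g|}{\sigma}\sum_{j,i}|Z_{ji}|. \tag{2}$$

### 2.3 Summary of results

Write
$$\mathcal B=\frac{d^5\,m\,\log^3(mdT)}{\sigma}.$$
Our main result (Theorem 1) is that a single algorithm has regret $O(L\sqrt{mT\log(mdT)})$ on every instance of BwR, and expected regret $O(L\mathcal B)$ under every $\sigma$-smoothed law. In particular, for each concave $f$ the regret is polylogarithmic at Lebesgue-almost every mean matrix. By Markov's inequality, the instances with regret of order $\sqrt T$ have probability $\tilde O(T^{-1/2})$.

Theorem 2 bounds both regrets of BwCR. Its bound in expectation assumes a margin, and its bound with high probability over the perturbation assumes none. Theorem 3 treats hard budgets. Theorem 4 treats episodic Markov decision processes, whose transitions are unknown and are not perturbed.

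Theorem 5 shows that the dependence on $m$ and $\sigma$ in Theorem 1 is optimal up to logarithms. Two gaps remain. The lower bound of Lai [1987] grows as $\log^2T$, while our bound has $\log^3T$. We also make no claim that the power of $d$ is optimal.

### 2.4 Related work

The closest earlier results are instance-dependent bounds for special cases of BwCR. Flajolet and Jaillet [2015] and Li et al. [2021] obtain logarithmic regret for BwK under nondegeneracy conditions on the linear program. Sankararaman and Slivkins [2021] do so for one resource and a single optimal arm. They also give $\sqrt T$ lower bounds, and note that the parameters of Li et al. degenerate where those bounds apply. Jiang and Ye [2024] obtain logarithmic bounds for linearly constrained MDPs by identifying an optimal basis.

All of these arguments depend on polyhedral structure. Even for BwK, a logarithmic bound on each instance need not give a polylogarithmic average. The bound of Li et al. grows like $\delta^{-2}$ in a gap $\delta$. If $\delta$ has positive density at zero, the mean of $\min\{\delta^{-2},\sqrt T\}$ is of order $T^{1/4}$.

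For nonlinear objectives, Berthet and Perchet [2017] prove fast rates for smooth functions of the proportions of plays. They require either strong concavity with an interior optimum, or an optimal vertex with a gap. Feng et al. [2026] study BwK against a satisficing benchmark. Brantley et al. [2020] extend the $\sqrt T$ guarantees of BwCR to episodic MDPs.

For MAB, Lai [1987] determined the asymptotic Bayes regret, and Atsidakou et al. [2023] gave finite-time bounds. Like them, we first bound the regret on a fixed instance and then integrate. Sivakumar et al. [2022] study BwK under a different kind of smoothing, in which the observed contexts are perturbed.

Two of our ingredients have direct ancestors. Spreading each deviation over the remaining rounds is the re-solving, or self-adjusting, control of Jasin and Kumar [2012] and Jasin [2014]. Li et al. [2021] use it for BwK, and Ma et al. [2022] use it for regularized online allocation under growth conditions. Lemma 3 is a continuous, nonlinear relative of the isolation lemma of Mulmuley et al. [1987] and the winner-gap bound of Beier and Vöcking [2006].

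### 2.5 Notations

We write $\|x\|$ for the $\ell_\infty$ norm of an outcome vector and $|\theta|$ for the $\ell_1$ norm of a dual vector. The set of supergradients of $f$ at $x$ is $\partial f(x)$, and its elements satisfy $|\theta|\le L$. Unit vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $\Lambda=1+\ln T$. Constants hidden in $O(\cdot)$ are absolute unless stated otherwise.

## 3 Applications

*Sensor coverage.* Suppose that each action activates a random subset of $d$ sensors, and that each of exponentially many locations must be covered often enough. This variant of an example of Agrawal and Devanur is a BwC problem whose polytope can have arbitrarily badly conditioned vertices. If the activation probabilities are smoothed, Theorem 1 bounds the expected shortfall on feasible draws by $O(\mathcal B)$. The number and arrangement of the locations play no role.

*Fair allocation.* An advertising platform may maximize the number of clicks from the least served of $d$ groups, or its revenue minus the distance from a target audience mix. These objectives typically have a kink at the optimum, and perturbing the means does not move the optimum off the kink. Theorem 1 covers both.

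## 4 UCB with carry-over

It helps to recall why smoothing works for MAB. UCB plays an arm whose confidence interval has width $\epsilon$ only if that arm is within $\epsilon$ of the best. A suboptimal arm is this close with probability $O(\epsilon/\sigma)$, and playing it then costs at most $\epsilon$. The expected cost is thus $O(\epsilon^2/\sigma)$, and squared widths have a polylogarithmic sum. We aim for the same quadratic cost with a general $f$.

Learning the optimal mixture cannot achieve this alone. Let $f(x)=-|x-\frac12|$, and take two Bernoulli arms with means on opposite sides of $\frac12$. Sampling independently from the optimal mixture has regret $\Theta(\sqrt T)$ throughout this open set of instances. The algorithm must also react to the outcomes it has collected.

### 4.1 Bandits with concave rewards (BwR)

Let $N_{t,i}$ be the number of plays of arm $i$ before round $t$, and let $\hat V_{t,i}$ be their average outcome (zero if there are none). Put
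$$\Gamma=4\ln(2mdT^2),\qquad \epsilon_{t,i}=\sqrt{\frac{\Gamma}{N_{t,i}+1}},\qquad \mathcal H_{t,i}=\Big\{x\in[0,1]^d:\|x-\hat V_{t,i}\|\le\frac{\epsilon_{t,i}}2\Big\}.$$
Let $K_t$ be the convex hull of $\bigcup_i\mathcal H_{t,i}$, and let $D=\min\{m,d+1\}$.

> **Algorithm 1: UCB with carry-over**
>
> Set $b_1=0$. For $t=1,\dots,T$:
> 1. Choose $x_t\in\arg\max_{x\in K_t}f(x+b_t)$.
> 2. Write $x_t=\sum_ip_{t,i}\tilde V_i$, where $\tilde V_i\in\mathcal H_{t,i}$ and $p_t\in\Delta_m$ has at most $D$ nonzero entries.
> 3. Play an arm drawn from $p_t$ and observe $v_t$.
> 4. If $t<T$, set $b_{t+1}=b_t+\dfrac{v_t-x_t}{T-t}$.

Step 2 is possible by Carathéodory's theorem. With $b_t\equiv0$, this is the UCB rule of Agrawal and Devanur for BwR.

Call $y_t=x_t+b_t$ the *plan* of round $t$. Induction on $t$ gives
$$\sum_{s\le t}v_s=\sum_{s\le t}y_s+(T-t)\,b_{t+1}\quad(t<T),\qquad \sum_{s\le T}v_s=\sum_{s\le T}y_s+(v_T-x_T). \tag{3}$$
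So the total outcome always ends within distance $1$ of the sum of the plans.

The analysis uses the following two properties of the estimates.

1. There is an event $\mathcal G$ of probability at least $1-1/T$ on which the following holds for all $t$. First, $\|x_t-Vp_t\|\le\epsilon_t\cdot p_t$. Second, there are $\theta_t\in\partial f(y_t)$ and $\gamma\in\mathbb R^m$, with $0\le\gamma_i\le\epsilon_{t,i}|\theta_t|$, such that $p_t$ maximizes $p\mapsto\theta_t\cdot Vp+\gamma\cdot p$.
2. For every arm $i$ and every function $h\ge0$,
$$\mathbb E\sum_tp_{t,i}\,h(\epsilon_{t,i})\le\sum_{n=1}^Th\big(\sqrt{\Gamma/n}\big).$$

For Property 1, let $\mathcal G$ be the event that $V_i\in\mathcal H_{t,i}$ for all $t$ and $i$. By Hoeffding's inequality it fails with probability at most $2mdTe^{-\Gamma/4}=1/T$. The first claim is then immediate. By the optimality condition for Step 1, $x_t$ maximizes $\theta_t\cdot x$ over $K_t$ for some $\theta_t\in\partial f(y_t)$. Take $\gamma_i=\max_{x\in\mathcal H_{t,i}}\theta_t\cdot(x-V_i)$. Then
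$$\max_p\,(\theta_t\cdot Vp+\gamma\cdot p)=\theta_t\cdot x_t\le\theta_t\cdot Vp_t+\gamma\cdot p_t.$$
Property 2 holds because $N_{t,i}$ increases by one with conditional probability $p_{t,i}$.

**Theorem 1.** *Let $f$ satisfy Assumption 1. Algorithm 1 has the following guarantees.*

*(a) On every instance, $\mathrm{reg}(T)=O\big(L\sqrt{mT\log(mdT)}\big)$.*

*(b) There is a measurable function $U_T:\mathbb R^{d\times m}\to[0,\infty]$ such that $\mathrm{reg}(T)\le U_T(V)$ on every instance with mean matrix $V$, and for every $\sigma$-smoothed $V$,*
$$\mathbb E\,U_T(V)=O\!\left(\frac{L\,d^5\,m\,\log^3(mdT)}{\sigma}\right).$$

*(c) For Lebesgue-almost every $V$, every instance with mean matrix $V$ has $\mathrm{reg}(T)=O\big(\log^3T\,(\log\log T)^2\big)$ as $T\to\infty$, with a constant depending on $f$ and $V$.*

The proof is in Section 5.

*Implementability.* In the variables $p_i$ and $z_i=p_i\tilde V_i$, Step 1 maximizes a concave function subject to $O(md)$ linear constraints. We assume that it is solved exactly, with ties broken by any measurable rule.

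### 4.2 Convex knapsacks and hard budgets

Constraints are handled by a penalty.

**Theorem 2.** *Let $0<\eta\le1$, run Algorithm 1 on $f-\frac{2L}\eta\mathrm{dist}(\cdot,S)$, and let $V$ be $\sigma$-smoothed.*

*(a) There is a function $Y\ge0$ with $\mathbb EY(V)=O(\mathcal B)$ such that every instance with margin $\eta$ has $\mathrm{reg}_1(T)\le\frac L\eta Y(V)$ and $\mathrm{reg}_2(T)\le Y(V)$.*

*(b) Let $0<\delta<1$ and choose $\eta=\delta\sigma/(4d^2m)$. With probability at least $1-\delta$ over $V$, either $V$ is not a feasible instance, or*
$$\mathrm{reg}_1(T)=O\!\left(\frac{L\,d^2m\,\mathcal B}{\delta^2\sigma}\right)\quad\text{and}\quad\mathrm{reg}_2(T)=O\!\left(\frac{\mathcal B}{\delta}\right).$$

For BwK, the budgets are perturbed along with the means, and the idle arm is left exact.

**Theorem 3.** *Fix $0<\alpha_0\le1$ and $0<\sigma\le 1$. Suppose that $(\mu,C,\alpha)$ has a density whose partial derivatives each have $L^1$ norm at most $1/\sigma$. Count regret on the draws that are BwK instances with $\alpha\in[\alpha_0,1]^d$. Then Algorithm 1, run on a penalized objective and stopped when a budget is exceeded, has expected regret*
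$$O\!\left(\frac{m\,\mathcal B}{\alpha_0}+\frac{m\log^2(mdT)}{\alpha_0^2}\right).$$

The proofs are in Appendices A and B.

### 4.3 Extension to reinforcement learning

Consider an episodic MDP with $H$ layers, a fixed initial state, and $m$ state–action pairs in total. Pair $i$ produces an outcome in $[0,1]^d$ with unknown mean $V_i$, and a next state with unknown law $Q_i$. A round is now an episode, and $v_t$ is the average of its $H$ outcomes. The benchmark is $\Psi(V)=\max_{p\in P}f(Vp)$, where $P\subseteq\Delta_m$ is the polytope of occupancy measures divided by $H$.

**Theorem 4.** *Fix any transitions $Q$ and any $f$ satisfying Assumption 1, and let $V$ be $\sigma$-smoothed. The version of Algorithm 1 in Appendix C has expected regret $O\big(L\,d^2m^5H^2\log^3(mdT)/\sigma\big)$.*

### 4.4 Lower bound

**Theorem 5.** *Let $d=1$, $f(x)=x$, $T\ge m\ge2$ and $\sigma\le1/(40\ln4m)$. There is a $\sigma$-smoothed law for the means of Bernoulli arms under which every algorithm, even one that knows the law, has expected regret*
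$$\Omega\Big(\min\Big\{\sqrt{mT},\ \frac m{\sigma\ln4m}\Big\}\Big).$$

The proof is the standard change of measure and appears in Appendix D.

## 5 Regret analysis

To cover MDPs as well, we let $p$ range over a compact convex set $P\subseteq\Delta_m$ that does not depend on $V$. If $P\ne\Delta_m$, we take $D=m$. Part (b) of Theorem 1 will use only the following facts:

- $p_t\in P$ and $x_t\in[0,1]^d$ are determined by the past, $p_t$ has at most $D$ nonzero entries, and $v_t\in[0,1]^d$ has conditional mean $Vp_t$;
- $b_t$ follows Step 4;
- Properties 1 and 2 hold, with widths in $[\sqrt{\Gamma/T},\sqrt\Gamma]$, for some $\Gamma\ge1+\ln2d$.

### 5.1 Curvature and ties

Fix $V$. The optimal value after translating all arms by $\beta$ is
$$W(\beta)=\max_{p\in P}f(Vp+\beta)=\Psi(V+\beta\mathbf 1^\top).$$
This function is concave and $L$-Lipschitz. Choose $\theta^*=\theta^*(V)\in\partial W(0)$ and define
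$$\ell(p,\beta)=W(0)+\theta^*\cdot\beta-f(Vp+\beta),\qquad a(\beta)=\min_{p\in P}\ell(p,\beta),\qquad A(r)=\max_{\|\beta\|\le r}a(\beta).$$
The *loss* $\ell$ is nonnegative and jointly convex. We have $a(\beta)=W(0)+\theta^*\cdot\beta-W(\beta)$, so $A(r)$ measures the *curvature* of $W$ at scale $r$.

Let $\beta_t=y_t-Vp_t$ and $\ell_t=\ell(p_t,\beta_t)$. By (3) and concavity, $Tf(\bar v)\ge\sum_tf(y_t)-L$. Also by (3), $\mathbb E\sum_t\beta_t=\mathbb E(x_T-v_T)$, which has norm at most $1$. Hence the terms linear in $\beta_t$ cancel up to a constant, and
$$\mathrm{reg}(T)\le\mathbb E\sum_t\ell_t+2L. \tag{4}$$

Next, fix the weight of one arm:
$$F_i(q,\beta)=\max\{f(Vp+\beta):p\in P,\ p_i=q\}.$$
This function is jointly concave on $I_i\times\mathbb R^d$, where $I_i=\{p_i:p\in P\}$. When $q$ is interior to $I_i$ and $F_i$ is differentiable at $(q,0)$, write $(\nu_i(q),\theta_i(q))\in\mathbb R\times\mathbb R^d$ for its gradient there.

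We say that arm $i$ is *$r$-tied at level $q$* if this gradient exists and $|\nu_i(q)|<r\,|\theta_i(q)|$. For MAB, this means that arm $i$ is within $r$ of the best other arm. Define
$$\omega_i(r)=\int_0^1\mathbb 1\{i\text{ is }r\text{-tied at level }q\}\,\frac{dq}{\max\{q,1/T\}}.$$

Call $V$ *regular* if $W$ is differentiable at $0$ and each $F_i$ is differentiable at $(q,0)$ for almost every $q\in I_i$. Almost every $V$ is regular. Indeed, concave functions are differentiable almost everywhere, and replacing $V$ by $V+\beta\mathbf 1^\top$ translates the argument $\beta$ of $W$ and $F_i$, so Fubini's theorem applies.

Now consider a plan of the kind described by Property 1. That is, let $p'\in P$ have at most $D$ nonzero entries, let $\theta'\in\partial f(Vp'+\beta')$, and let $\epsilon_1,\dots,\epsilon_m>0$. Suppose that $p'$ maximizes $\theta'\cdot Vp+\gamma\cdot p$ over $P$, where $0\le\gamma_i\le\epsilon_i|\theta'|$. Write $\ell'=\ell(p',\beta')$. The supergradient inequality for $f$, together with $\theta'\cdot V(p-p')\le\gamma\cdot(p'-p)$, gives
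$$\ell(p,\beta)\ge\ell'+\gamma\cdot(p-p')+(\theta^*-\theta')\cdot(\beta-\beta')\qquad\text{for all }p\in P,\ \beta\in\mathbb R^d. \tag{5}$$

**Lemma 1.** *In this situation, if $V$ is regular and $\rho\ge\max\{\|\beta'\|,\epsilon\cdot p'\}$, then*
$$\ell'\le2A(102D\rho)+16DL\sum_ip'_i\,\epsilon_i\,\omega_i(32D\epsilon_i)+\frac{2DL\max_i\epsilon_i}T.$$

*Proof.* Put $R=98D\rho$ and $A=A(102D\rho)$. We may assume $\ell'>2A$. We will find one arm that is tied on a whole interval of levels.

*Step 1: choosing the arm.* Take $u\in\{\pm1\}^d$ with $\theta'\cdot u=|\theta'|$. Consider the translations
$$\beta^{(1)}=-\beta',\qquad\beta^{(2)}=Ru,\qquad\beta^{(3)}=4\beta'-Ru.$$
They have norm at most $102D\rho$, and their average is $\beta'$. Let $p^{(k)}$ minimize $\ell(\cdot,\beta^{(k)})$ over $P$, and let $\hat p$ be the average of the three minimizers. By convexity, $\ell(\hat p,\beta')\le A$. So (5) gives $\gamma\cdot(p'-\hat p)\ge\ell'-A>\ell'/2$.

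At most $D$ terms of this inner product are positive. Hence some arm $i$ has $\delta:=p'_i-\hat p_i>0$ and
$$\ell'<2D\,\epsilon_i\,|\theta'|\,\delta. \tag{6}$$
In particular $\theta'\ne0$. Since $\hat p_i<p_i'$, we also have $p_i^{(k)}\le3p'_i$ for $k=1,2,3$.

*Step 2: the slope in $q$ is small.* Because $\beta^{(1)}=-\beta'$, convexity gives $\ell(p,0)\le(\ell'+A)/2\le\ell'$ for every $p$ on the segment from $\frac12(\hat p+p^{(1)})$ to $\frac12(p'+p^{(1)})$. Along this segment, $p_i$ sweeps an interval $I\subseteq[0,2p'_i]$ of length $\delta/2$. Thus
$$W(0)-\ell'\le F_i(q,0)\le W(0)\qquad\text{for }q\in I.$$
Let $I'$ be the middle half of $I$. Its points are at distance at least $\delta/8$ from both ends of $I$. For almost every $q\in I'$ the gradient $(\nu,\theta)=(\nu_i(q),\theta_i(q))$ exists. Fix such a $q$. Concavity and (6) give
$$|\nu|\le8\ell'/\delta<16D\,\epsilon_i|\theta'|. \tag{7}$$

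*Step 3: the slope in $\beta$ is large.* The gradient inequality for $F_i$ at $(q,0)$ yields
$$W(0)+R\,\theta^*\cdot u-A\le W(Ru)=F_i(p_i^{(2)},Ru)\le W(0)+3p'_i|\nu|+R\,\theta\cdot u.$$
By (7) and $p_i'\epsilon_i\le\rho$, we have $3p'_i|\nu|\le48D\rho|\theta'|$.

Next apply (5) at $\beta=\beta'-Ru$, with $p$ minimizing $\ell(\cdot,\beta)$. Since $\gamma\cdot p\ge0$ and $\gamma\cdot p'\le\rho|\theta'|$, this gives
$$R\,\theta^*\cdot u\ge R|\theta'|+\ell'-A-\rho|\theta'|.$$
Combining the two displays,
$$R\,\theta\cdot u\ge(R-49D\rho)|\theta'|+(\ell'-2A)\ge\tfrac12R|\theta'|.$$
So $|\theta|\ge|\theta'|/2$. With (7), this shows that arm $i$ is $32D\epsilon_i$-tied at almost every level in $I'$.

*Step 4: conclusion.* If $p'_i<1/T$, then (6) gives $\ell'\le2DL\epsilon_i/T$. Otherwise, since $I'\subseteq[0,2p_i']$ has length $\delta/4$, we get $\omega_i(32D\epsilon_i)\ge\delta/(8p'_i)$. Then (6) gives $\ell'\le16DL\,p'_i\epsilon_i\,\omega_i(32D\epsilon_i)$. ∎

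### 5.2 The effect of smoothing

In this subsection, $V$ is $\sigma$-smoothed and expectations are over $V$.

**Lemma 2.** *For every $r>0$, $\ \mathbb EA(r)\le2Ld^2Dr^2/\sigma$.*

*Proof.* Fix a row $j$ and let $Z=e_j\mathbf 1^\top$. We first show that for every real $w$,
$$\Big|\int\theta^*_j(V+wZ)\sum_i\partial_{ji}\pi(V)\,dV\Big|\le\frac{2LD}\sigma. \tag{8}$$
If $D=m$, this is immediate from Definition 1.

Otherwise $P=\Delta_m$ and $D=d+1$. Let $W^{(i)}$ be the function $W$ with arm $i$ deleted, and let $\theta^{(i)}$ be its gradient at $0$, set to zero where the gradient does not exist. Since $\theta^{(i)}$ does not depend on column $i$, we have $\int\theta_j^{(i)}(V+wZ)\,\partial_{ji}\pi(V)\,dV=0$. The integral in (8) therefore equals
$$\int\sum_i\big(\theta_j^*-\theta_j^{(i)}\big)(V+wZ)\,\partial_{ji}\pi(V)\,dV.$$
Every matrix has an optimal mixture with at most $d+1$ arms. For any other arm $i$, we have $W^{(i)}\le W$ with equality at $0$, so the two gradients agree whenever both exist. Almost everywhere, then, the sum has at most $D$ nonzero terms, each at most $2L\max_i|\partial_{ji}\pi|$ in absolute value. This proves (8).

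By (1) and (8), $\mathbb E[\theta_j^*(V-wZ)-\theta_j^*(V+wZ)]\le4LDw/\sigma$ for $w\ge0$. Almost surely,
$$a(se_j)+a(-se_j)=2W(0)-W(se_j)-W(-se_j)=\int_0^s\big[\theta_j^*(V-wZ)-\theta_j^*(V+wZ)\big]dw.$$
The expectation of this quantity is thus at most $2LDs^2/\sigma$.

Finally, write $\beta=\frac1d\sum_jd\beta_je_j$. Since $a$ is convex and nonnegative, $A(r)\le\frac1d\sum_j[a(dre_j)+a(-dre_j)]$. Take $s=dr$. ∎

**Lemma 3 (isolation).** *For every $q\in(0,1)$ and $r>0$, the expected number of arms that are $r$-tied at level $q$ is at most $8d^2mr/\sigma$. Consequently, $\mathbb E\sum_i\omega_i(r)\le8d^2mr\Lambda/\sigma$.*

*Proof.* Drop $q$ from the notation. If arm $i$ is $r$-tied, then $|\nu_i|<\theta_i\cdot u$ for one of the $2d$ vectors $u=\pm dr\,e_j$. Fix such a $u$, and set
$$Z_i=u\,(e_i-q\mathbf 1)^\top.$$
We have $Z_ip=(p_i-q)u$ for all $p\in P$. So adding $\pm Z_i$ to $V$ replaces $F_i(q',\beta)$ by $F_i(q',\beta\pm(q'-q)u)$. This does not affect differentiability at $(q,0)$. It leaves $\theta_i$ unchanged and changes $\nu_i$ to $\nu_i\pm\theta_i\cdot u$.

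Let $g_i(V)$ be the indicator that the gradient exists, $\theta_i\cdot u>0$ and $\nu_i>0$. By the previous paragraph,
$$\mathbb 1\{|\nu_i|<\theta_i\cdot u\}\le g_i(V+Z_i)-g_i(V-Z_i).$$
By (2), removing the single-entry matrix $ue_i^\top$ from $Z_i$ changes the expectation of each term on the right by at most $dr/\sigma$. The remaining translation is the same for all arms. With $G=\sum_ig_i$, we obtain
$$\sum_i\Pr\big(|\nu_i|<\theta_i\cdot u\big)\le\frac{2mdr}\sigma+\mathbb EG(V-qu\mathbf 1^\top)-\mathbb EG(V+qu\mathbf 1^\top).$$

If $\nu_i>0$, concavity of $F_i(\cdot,0)$ forces every optimal mixture to give arm $i$ weight at least $q$. Hence $0\le G\le1/q$. By (2), the last difference is at most $\frac1q\cdot\frac{2qmdr}\sigma=\frac{2mdr}\sigma$.

Summing over the $2d$ choices of $u$ gives the first claim. The second follows from $\int_0^1dq/\max\{q,1/T\}=\Lambda$. ∎

### 5.3 Summing over rounds

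We return to a fixed instance, with expectations over the run of the algorithm. Let
$$\rho_t=\epsilon_t\cdot p_t+\max_{s\le t}\|b_s\|.$$
On $\mathcal G$ we have $\|\beta_t\|\le\epsilon_t\cdot p_t+\|b_t\|\le\rho_t$. Since $\|b_t\|\le\Lambda$ always, $\rho_t\in[T^{-1/2},\sqrt\Gamma+\Lambda]$.

**Lemma 4.** *For every $r>0$, $\ \mathbb E\big[\mathbb 1_{\mathcal G}\,\#\{t:\rho_t>r\}\big]\le36\,m\Gamma\Lambda/r^2$.*

*Proof.* Let $X=\sum_t(\epsilon_t\cdot p_t)^2$. By Jensen's inequality and Property 2, $\mathbb EX\le m\Gamma\Lambda$. Let $M_t=\sum_{s<t}(v_s-Vp_s)/(T-s)$, which is a martingale. On $\mathcal G$,
$$\|b_t\|\le\|M_t\|+\sum_{s<t}\frac{\epsilon_s\cdot p_s}{T-s}. \tag{9}$$
Write $n=T-t+1$, so that $\sum_{s<t}(T-s)^{-2}\le2/n$. By the Cauchy–Schwarz inequality, on $\mathcal G$,
$$\rho_t\le\epsilon_t\cdot p_t+\sqrt{2X/n}+\max_{s\le t}\|M_s\|.$$
The first term exceeds $r/3$ in at most $9X/r^2$ rounds, and the second in at most $18X/r^2$ rounds. For the third, the maximal Azuma–Hoeffding inequality gives
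$$\Pr\Big(\max_{s\le t}\|M_s\|>z\Big)\le\min\{1,2d\,e^{-nz^2}\}. \tag{10}$$
At $z=r/3$, the sum of these probabilities over $n\ge1$ is at most $9(1+\ln2d)/r^2\le9\Gamma/r^2$. Adding the three bounds completes the proof. ∎

*Proof of Theorem 1.* We always have $\ell_t\le L+2L\|\beta_t\|\le L(3+2\Lambda)$. So the complement of $\mathcal G$ contributes at most $L(3+2\Lambda)$ to (4).

(a) On $\mathcal G$, apply (5) with $\beta=0$ and an optimal $p$, for which the left side is zero. This gives $\ell_t\le3L(\epsilon_t\cdot p_t+\|b_t\|)$. By (9), $\sum_t\|b_t\|\le\sum_t\|M_t\|+\sum_t\epsilon_t\cdot p_t$. By (10), $\mathbb E\|M_t\|\le\sqrt{\Gamma/(T-t+1)}$. Finally,
$$\mathbb E\sum_t\epsilon_t\cdot p_t\le\mathbb E\sum_i2\sqrt{\Gamma N_{T+1,i}}\le2\sqrt{m\Gamma T}.$$
Substituting into (4) proves (a).

(b) Set $U_T=\infty$ on the null set of irregular matrices, and let $V$ be regular. Let $\mathcal R$ be the set of powers of two in $[T^{-1/2},2(\sqrt\Gamma+\Lambda)]$. On $\mathcal G$, apply Lemma 1 to each round with $\rho=\rho_t$, and round $\rho_t$ and the widths up to elements of $\mathcal R$.

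For the curvature terms, Lemma 4 at $r/2$ gives
$$\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_tA(102D\rho_t)\Big]\le144\,m\Gamma\Lambda\sum_{r\in\mathcal R}\frac{A(102Dr)}{r^2}.$$
For the ties, at most $4\Gamma/r^2$ values of $n$ satisfy $\sqrt{\Gamma/n}>r/2$. So Property 2 gives
$$\mathbb E\sum_tp_{t,i}\,\epsilon_{t,i}\,\omega_i(32D\epsilon_{t,i})\le4\Gamma\sum_{r\in\mathcal R}\frac{\omega_i(32Dr)}r.$$
By (4), the regret is at most
$$U_T(V):=\Gamma\sum_{r\in\mathcal R}\left[288\,m\Lambda\frac{A(102Dr)}{r^2}+64DL\sum_i\frac{\omega_i(32Dr)}r\right]+L\big(2D\sqrt\Gamma+2\Lambda+5\big).$$
This quantity depends on the outcome distributions only through $V$.

Now let $V$ be $\sigma$-smoothed. By Lemmas 2 and 3, each bracket has expectation $O(Ld^2D^3m\Lambda/\sigma)$, whatever the scale $r$. There are $O(\log(T\Gamma))$ scales, so
$$\mathbb EU_T(V)=O\!\left(\frac{L\,d^2D^3m\,\Gamma\log^2(T\Gamma)}\sigma\right). \tag{11}$$
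Substituting $D\le d+1$ and $\Gamma=4\ln(2mdT^2)$ proves (b).

(c) Take $V$ Gaussian and $T_k=2^{2^k}$. By (b), $\sum_kU_{T_k}(V)/(k^28^k)$ has finite expectation. Hence $U_{T_k}(V)=O(k^28^k)$ for Lebesgue-almost every $V$. The function $U_T$ is nondecreasing in $T$, because $\Gamma$, $\Lambda$, $\mathcal R$ and $\omega_i$ all are. This gives the claim for every $T$. ∎

## Appendix A. Convex knapsacks

*Proof of Theorem 2.* (a) The penalized objective is $3L/\eta$-Lipschitz. Let $U_T$ be its bound from Theorem 1, and put $Y=\eta U_T/L$, so that $\mathbb EY=O(\mathcal B)$. For feasible $V$ the penalized optimum is at least $\mathrm{OPT}$. Hence
$$\mathrm{reg}_1(T)+\frac{2L}\eta\,\mathrm{reg}_2(T)\le\frac L\eta\,Y(V). \tag{12}$$
This gives the bound on $\mathrm{reg}_1$.

Suppose $V$ has margin $\eta$. Let $p$ satisfy $\kappa=\mathrm{dist}(Vp,S)>0$, and take $\beta$ with $\|\beta\|=\kappa$ and $Vp+\beta\in S$. By the margin, some $p'$ has $Vp'-\frac\eta\kappa\beta\in S$. Then $\bar p=(\eta p+\kappa p')/(\eta+\kappa)$ satisfies $V\bar p\in S$ and $\|V\bar p-Vp\|\le\kappa/\eta$. It follows that
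$$f(Vp)\le\mathrm{OPT}+\frac L\eta\,\mathrm{dist}(Vp,S)\qquad\text{for every }p\in\Delta_m.$$
Apply this to $\mathbb E\bar v$, which has the form $Vp$, and use Jensen's inequality on both sides. We get $\mathrm{reg}_1(T)\ge-\frac L\eta\mathrm{reg}_2(T)$. With (12), this gives $\mathrm{reg}_2(T)\le Y(V)$.

(b) The set of $\beta$ for which $V+\beta\mathbf 1^\top$ is feasible is convex. The cube $[-\eta,\eta]^d$ lies in the convex hull of the points $\pm d\eta\,e_j$. So if $V$ lacks margin $\eta$, then $V+Z$ is infeasible for one of the $2d$ matrices $Z=\pm d\eta\,e_j\mathbf 1^\top$.

Fix such a $Z$. Let $g(V)$ indicate that $V+wZ$ is feasible for some $w\ge0$. Then $g(V)\ge g(V+Z)$ always. By convexity, the inequality is strict when $V$ is feasible and $V+Z$ is not. By (2), this event has probability at most $md\eta/\sigma$.

Therefore $V$ is feasible without margin $\eta$ with probability at most $2d^2m\eta/\sigma=\delta/2$. By Markov's inequality, $Y=O(\mathcal B/\delta)$ except with probability $\delta/2$. Now apply (a). ∎

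## Appendix B. BwK

*Proof of Theorem 3.* Draw $\xi$ once from the symmetric triangular density on $[0,1]$. Encode a reward $r$ and a consumption vector $c$ as
$$v=\tfrac12\,(r+\xi,\ \mathbf 1+c-\alpha)\in[0,1]^{d+1},$$
with coordinates indexed by $0,\dots,d$. The idle arm has mean $z=\frac12(\xi,\mathbf 1-\alpha)$, and arm $i$ has mean $z+\frac12(\mu_i,C_i)$.

This $(d+1)\times(m+1)$ mean matrix is an invertible affine image of $(\mu,C,\alpha,\xi)$. By the chain rule, the derivative of its density in an entry of a real arm has $L^1$ norm at most $2/\sigma$. For an entry of the idle arm, the norm is at most $(2m+8)/\sigma$. So the matrix is $\sigma/(12m)$-smoothed.

Run Algorithm 1 on the $18/\alpha_0$-Lipschitz concave function
$$f(x)=2x_0-\frac8{\alpha_0}\max_{j\ge1}(2x_j-1)_+.$$
For the analysis, let the run continue for all $T$ rounds. We have $\Psi\ge\xi+\mathrm{LP}$ and $Tf(\bar v)\le T\xi+\sum_tr_t$. Thus $T\cdot\mathrm{LP}-\mathbb E\sum_tr_t\le U_T$, whose mean is $O(m\mathcal B/\alpha_0)$ by Theorem 1. It remains to bound the reward lost by stopping.

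Work on $\mathcal G$, so that $z\in K_t$. We claim that if $\|b_t\|\le\alpha_0/4$, then $2y_{t,j}\le1$ for all $j\ge1$. Indeed, $2(z+b_t)_j-1\le-\alpha_0/2$ for all $j\ge1$. If the claim failed, moving $x_t$ a small fraction $w$ of the way to $z$ would reduce the penalty by at least $4w$ and reduce $2x_0$ by at most $2w$. This contradicts the choice of $x_t$.

Let $N=\#\{t:\rho_t>\alpha_0/4\}$. Since $\rho_t\ge\max_{s\le t}\|b_s\|$, we have $\|b_s\|\le\alpha_0/4$ for all $s\le T-N$. For $t<T-N$, the claim and (3) give
$$\sum_{s\le t}(c_{s,j}-\alpha_j)=\sum_{s\le t}(2y_{s,j}-1)+2(T-t)\,b_{t+1,j}\le(T-t)\,\alpha_j.$$
So no budget is exceeded before round $T-N$, and stopping loses at most $N+1$. By Lemma 4, $\mathbb E[\mathbb 1_{\mathcal G}N]=O(m\log^2(mdT)/\alpha_0^2)$. The complement of $\mathcal G$ costs at most $1$ in expectation. ∎

## Appendix C. Reinforcement learning

*The algorithm.* Let $N_{t,i}$ count the visits to pair $i$ before episode $t$. Put $\Gamma=16H^2(m+\ln(4mdT^2))$ and $\epsilon_{t,i}=\sqrt{\Gamma/(N_{t,i}+1)}$.

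The confidence set of pair $i$ consists of the means $\tilde V_i\in[0,1]^d$ and next-state laws $\tilde Q_i$ within $\epsilon_{t,i}/2H$ of their empirical values, in $\ell_\infty$ and $\ell_1$ respectively. For an unvisited pair, this imposes no restriction.

Let $K_t$ be the set of expected episode outcomes of Markov policies in models from these sets. As in Rosenberg and Mansour [2019], the flow and confidence constraints are linear in the variables $(\tilde p_i,\ \tilde p_i\tilde Q_i,\ \tilde p_i\tilde V_i)$, where $\tilde p$ is the normalized occupancy measure in the chosen model. So $K_t$ is a polytope.

Steps 1 and 4 of Algorithm 1 are unchanged. In place of Steps 2 and 3, take a model $(\tilde V,\tilde Q)$ and a policy $\varphi$ that realize $x_t$. Take also $\theta_t\in\partial f(y_t)$ such that $x_t$ maximizes $\theta_t\cdot x$ over $K_t$. Compute by backward induction
$$J(i)=\max_{(V_i',Q_i')}\{\theta_t\cdot V_i'+Q_i'\cdot J\},\qquad J(s)=\max_{i\text{ at state }s}J(i).$$
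Here the first maximum is over the confidence set of pair $i$, and $J=0$ after the last layer.

Since $H\,\theta_t\cdot x_t$ equals $J$ at the initial state, $\varphi$ is greedy for $J$ at every state that it reaches with positive probability under $\tilde Q$. Make it greedy at all other states too, which leaves $x_t$ unchanged. Play $\varphi$, and let $p_t\in P$ be its true normalized occupancy measure.

*Proof of Theorem 4.* We verify the two properties. Property 2 holds because pair $i$ is visited at most once per episode, with probability $Hp_{t,i}\ge p_{t,i}$.

Let $\mathcal G$ be the event that the true model always lies in the confidence sets. Apply Hoeffding's inequality to each outcome coordinate and to each of the at most $2^m$ sets of next states. A union bound over pairs and sample sizes gives $\Pr(\mathcal G)\ge1-1/T$. We now work on $\mathcal G$.

Let $\tilde J(s)$ be the expected total outcome vector of $\varphi$ from state $s$ in the model $(\tilde V,\tilde Q)$. At non-initial states it lies in $[0,H-1]^d$. Telescoping the Bellman equation for $\tilde J$ along a true trajectory gives
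$$x_t-Vp_t=\sum_ip_{t,i}\Big[\tilde V_i-V_i+\sum_s(\tilde Q_i-Q_i)(s)\,\tilde J(s)\Big].$$
The $i$th bracket has norm at most $\epsilon_{t,i}/H+(H-1)\epsilon_{t,i}/H=\epsilon_{t,i}$. This is the first part of Property 1.

For the second part, let $\gamma_i=J(i)-\theta_t\cdot V_i-Q_i\cdot J$. This is the optimistic surplus of Simchowitz and Jamieson [2019]. It is nonnegative because the true model lies in the confidence sets. It is at most $\epsilon_{t,i}|\theta_t|$ because $|J(s)|\le(H-1)|\theta_t|$ at non-initial states.

By construction, $J$ solves the Bellman optimality equations of the true MDP with rewards $\theta_t\cdot V_i+\gamma_i$. Since $\varphi$ is greedy for $J$, its occupancy measure $p_t$ maximizes $\theta_t\cdot Vp+\gamma\cdot p$ over $P$.

The theorem now follows from (11), with $D=m$ and $H\le m$. ∎

## Appendix D. Lower bound

*Proof of Theorem 5.* We follow Auer et al. [2002]. Let
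$$\Delta=\max\Big\{2\sigma\ln4m,\ \tfrac1{20}\sqrt{m/T}\Big\}\le\tfrac1{20},\qquad s=\frac\Delta{\sqrt{2\ln4m}}.$$
Choose an arm $k$ uniformly and independent standard Gaussians $\zeta_i$. Set $V_i=\frac12+s\zeta_i+3\Delta\,\mathbb 1\{i=k\}$. Given $k$, this law is $\sigma$-smoothed, because $s/\sqrt{2\ln2m}\ge\sigma$. By the triangle inequality, so is the mixture over $k$.

With probability at least $\frac12$, we have $|s\zeta_i|\le\Delta$ for all $i$. Fix such a $\zeta$. All means then lie in $[0.45,0.7]$, and arm $k$ is best by at least $\Delta$.

Let $n=\lfloor m/(400\Delta^2)\rfloor$, so that $m\le n\le T$. Let $N_k$ count the plays of arm $k$ in the first $n$ rounds. Compare with the instance in which no arm is raised. Each play of arm $k$ contributes at most $9\Delta^2/(0.7\cdot0.3)\le43\Delta^2$ to the Kullback–Leibler divergence. Pinsker's and Jensen's inequalities then give
$$\frac1m\sum_k\mathbb E_kN_k\le\frac nm+n\sqrt{\frac{43\Delta^2n}{2m}}\le\frac{3n}4.$$
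The expected regret is therefore at least $\frac12\cdot\frac{\Delta n}4=\Omega(m/\Delta)$, which is the stated bound. ∎
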